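# Robust Regression based on Hermite Domination: The Exact Error at Every Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for robust linear regression are usually analysed for small contamination and up to unspecified constants. This leaves open how much accuracy a larger sample can buy. We settle this question for standard Gaussian covariates in $\mathbb R^d$ and Gaussian noise of known level, when an adversary replaces a fraction $\eta$ of the observations. We define dimension-free curves $B_1\ge B_2\ge\cdots$ and design the Hermite domination centre (HDC) estimator. From $n=d^\nu$ samples, with $\nu>1$ not an integer, HDC attains error $B_{\lfloor\nu\rfloor}(\eta)+\epsilon$ in polynomial time. No efficient statistical query algorithm attains $B_{\lfloor\nu\rfloor}(\eta)-\epsilon$. This holds for all $\eta<1/2$ outside a countable set. For small $\eta$ we show that $B_\ell(\eta)\asymp\eta(1+\sqrt{\log(1/\eta)}/\ell)$, and we find the leading constant. The breakdown points at exponents $1,\dots,5$ are approximately $0.262$, $0.359$, $0.431$, $0.481$ and exactly $1/2$. As $\ell$ grows, the curves converge to the information-theoretic minimax bias.

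## I. Introduction

Large data sets often contain corrupted records, in the covariates as well as in the responses. The resulting bias does not vanish as the sample grows. Two lines of research address it. Classical robust statistics seeks the smallest possible worst-case bias and disregards computation. Algorithmic robust statistics requires polynomial time and settles for the order of the bias.

The first line goes back to Huber [1], who showed that the median has minimax bias for location. For regression, Martin, Yohai and Zamar [2] minimized the bias within classes of M-estimators. Minimum distance estimators are optimal within a factor of two [3], and regression depth has error $O(\eta)$ at contamination level $\eta$ [4]. These estimators are not known to be computable in time polynomial in the dimension.

The second line has advanced quickly since the filtering method of [5]. For example, [6] obtained error $O(\eta\log(1/\eta))$ from $\tilde O(d/\eta^2)$ isotropic Gaussian samples for small $\eta$. Later work gave nearly linear time algorithms [7] and combined covariate filtering with Huber regression [8]. Error $O(\eta)$ is attainable when the adversary can only add points [9]. Recent lower bounds concern subquadratic sample sizes [10] and corrupted responses [11]. For large $\eta$, Karmalkar and Price [12] showed that $\ell_1$ regression tolerates a fraction $0.239$ of corrupted responses, and asked whether polynomial time allows every fraction below $1/2$. List-decoding algorithms handle any constant inlier fraction, with large unspecified sample exponents [13], [14].

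The closest trade-off known to us concerns Gaussian mean estimation. Diakonikolas, Kane and Stewart [15] showed that statistical query (SQ) algorithms need complexity $d^{\Omega(\ell)}$ to beat error of order $\eta\sqrt{\log(1/\eta)}/\ell^2$. They also showed that complexity $d^{O(\sqrt{\log(1/\eta)})}$ suffices for error $O(\eta)$. None of these results answers the computational form of Huber's question: *what is the smallest bias that an efficient regression estimator can guarantee from $d^\nu$ samples?*

We answer it with the following procedure. Starting from the residuals of a pilot estimate, we grow a subspace of constant dimension. We then collect all parameters whose component outside this subspace could be concealed from moments of degree $2\ell$, and move the pilot to the centre of that set. The same set yields the hard instances, which is why the constants agree.

The paper makes three contributions.

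- We give a polynomial-time estimator with error $B_\ell$ from $\tilde O(d^\ell)$ samples, and a matching SQ lower bound that holds up to nearly $d^{\ell+1}$ samples (Theorems 1 and 2).
- We determine the breakdown point of each curve and its asymptotics for small $\eta$ (Theorems 3 and 4). In particular, the exponent needed for error $O(\eta)$ is $\Theta(\sqrt{\log(1/\eta)})$.
- We show that polynomial-time estimators approach the information-theoretic minimax bias, with no loss of a constant factor (Theorem 5).

Section II fixes notation and defines the curves. Section III presents the estimator, and Section IV contains the theorems and proofs. Section V evaluates the thresholds, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, with density $\varphi$ and distribution function $\Phi$. We write $\gamma(f)=\int f\,d\gamma$, and $g$ denotes a fresh $N(0,1)$ variable. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The radius of a set is $\operatorname{rad}W=\inf_c\sup_{w\in W}|w-c|$, with $\operatorname{rad}\emptyset=0$.

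Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For an integer $\ell\ge1$ put
$$\mathbf h=(h_0,\dots,h_\ell)^\top,\qquad K_\ell=|\mathbf h|^2 .$$
Since $(h_j^2+h_{j-1}^2)'(z)=2z\,h_{j-1}(z)^2$, the even function $K_\ell$ increases with $|z|$.

The symmetric Hermite tensors $H_j$ are defined by $e^{\langle t,x\rangle-|t|^2/2}=\sum_j\langle H_j(x),t^{\otimes j}\rangle/\sqrt{j!}$. For a unit vector $u$ and $x\sim N(0,\mathrm{Id})$,
$$\langle H_j(x),u^{\otimes j}\rangle=h_j(\langle u,x\rangle),\qquad \mathbb E\langle H_j(x),Z\rangle^2\le\|Z\|_F^2 .$$
We view an order-$j$ tensor as a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix. Let $\mathcal K_j$ be the unit ball of its nuclear norm, so that $u^{\otimes j}\in\mathcal K_j$. Throughout, $d\ge2$, $N_1=d$, and $N_\ell=d^\ell\log d$ for $\ell\ge2$.

### B. Regression and Statistical Queries

For a vector $w$ of any dimension, $P_w$ is the law of $(x,y)$ with
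$$y=\langle w,x\rangle+\xi,\qquad (x,\xi)\sim N(0,\mathrm{Id}).$$
Any known noise level reduces to this case by scaling. Pinsker's inequality gives $\mathrm{TV}(P_w,P_{w'})\le|w-w'|/2$.

**Definition 1** [16]. The oracle $\mathrm{VSTAT}(n)$ for a distribution $D$ receives a function $\psi$ with values in $[0,1]$. It returns a number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E_D\psi$. The parameter $n$ plays the role of the sample size.

### C. Bias Curves

Let $k\ge0$. Split $x\in\mathbb R^{k+1}$ as $(s,z)$ and $w\in\mathbb R^{k+1}$ as $(v,b)$, where $z$ and $b$ are scalars. We call $o=(s,y)$ the visible part of an observation and $z$ its hidden part.

**Definition 2.** Let $Q$ be a probability distribution for $o$. A vector $w$ is *$(\ell,\eta)$-plausible* for $Q$ if some measure $0\le\mu\le P_w$ of mass at least $1-\eta$ satisfies
$$\int \mathbf 1_A(o)\,\mathbf h(z)\mathbf h(z)^\top d\mu\ \preceq\ Q(A)\,\mathrm{Id}\quad\text{for all Borel }A. \tag{1}$$
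Let $W_\ell(Q,\eta)$ be the set of these vectors, and define
$$B_\ell(\eta)=\sup_{k,Q}\operatorname{rad}W_\ell(Q,\eta),\qquad B_\infty(\eta)=\sup_{k,Q}\operatorname{rad}\{v\in\mathbb R^k:\mathrm{TV}(Q,P_v)\le\eta\}.$$

The quantity $B_\ell(\eta)$ is nondecreasing in $\eta$ and nonincreasing in $\ell$. The set $W_\ell(Q,\eta)$ is invariant under the reflection $b\mapsto-b$.

The top left entry of (1) shows that the $o$-marginal of $\mu$ is at most $Q$. Hence $\mu=Q(do)\mu_o(dz)$, with $\int\mathbf h\mathbf h^\top d\mu_o\preceq\mathrm{Id}$ for $Q$-almost every $o$. A nonnegative univariate polynomial is a sum of squares, so for these $o$,
$$\int p\,d\mu_o\le\gamma(p)\quad\text{whenever } p\ge0 \text{ on }\mathbb R\text{ and }\deg p\le2\ell . \tag{2}$$

## III. Robust Regression based on Hermite Domination

Fix $\ell$, $\epsilon\in(0,1]$ and $\eta<\eta'<1/2$ with $B_\ell(\eta')<\infty$. Set
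$$\delta=\min\{(\eta'-\eta)/6,\ \epsilon/2\},$$
and fix any $R\ge2B_\ell(\eta')+2$. Choose $\tau$ with $\gamma([-\tau,\tau])\ge1-\delta/2$. Choose $\Gamma\ge K_\ell(\tau)$ that also bounds the absolute Hermite coefficients of $p^2$ whenever $\deg p\le\ell$ and $\gamma(p^2)\le1$. By Cauchy–Schwarz, such a $p$ satisfies $p^2\le\Gamma$ on $[-\tau,\tau]$. Put
$$a=\frac{\delta}{4\ell\Gamma},\qquad \kappa=\frac{a^4}{4},\qquad J=\Big\lceil\frac{2\log(R/\delta)}{\kappa^2}\Big\rceil,\qquad M=\Big\lceil\frac{2RJ}{\delta}\Big\rceil .$$
Let $\mathcal E$ be a finite $(\delta/\Gamma)$-net of the unit sphere of $\mathbb R^{\ell+1}$.

For each $k$, fix a finite $\delta$-net $\mathcal N$ inside the ball of radius $R$ in $\mathbb R^{k+1}$. Also fix a partition $\mathcal A$ of a large box in $o$-space into cubes, and a partition $\mathcal I$ of $[-\tau,\tau]$ into intervals. Let $f_w$ be the continuous density of $P_w$ with respect to $do\,\gamma(dz)$, and put
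$$\operatorname{cap}_w(A,I)=\operatorname{vol}(A)\gamma(I)\inf_{A\times I}f_w,\qquad \bar H_I=\mathbb E[\mathbf h(g)\mathbf h(g)^\top\mid g\in I].$$
Lower Riemann sums converge, so we can take the box large enough and the partitions fine enough that
$$\sum_{A,I}\operatorname{cap}_w(A,I)\ge1-\delta\quad(w\in\mathcal N),\qquad \|\bar H_I-\mathbf h(z)\mathbf h(z)^\top\|\le\delta\quad(z\in I). \tag{3}$$

HDC has three components.

- **Direction search.** The input is a polynomial $p_i$ for each observation, with $\deg p_i\le\ell$ and $\gamma(p_i^2)\le1$. Expand $p_i^2=\gamma(p_i^2)+\sum_{j=1}^{2\ell}t_{ij}h_j$, and start from weights $q_i=1$. For $1\le j\le2\ell$ compute
$$S_j=\frac1{\Gamma n}\sum_iq_it_{ij}H_j(x_i),\qquad Z_j=\arg\max_{Z\in\mathcal K_j}\Big\{\langle S_j,Z\rangle-\frac{\|Z\|_F^2}{2a^3}\Big\},$$
and the scores $e_{ij}=|\langle H_j(x_i),Z_j\rangle|$. Suppose some $j$ satisfies
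$$\frac an\sum_iq_ie_{ij}>\|Z_j\|_F+\frac{a^2}4 . \tag{4}$$
Then multiply each $q_i$ by $1-e_{ij}/\max_{i':q_{i'}>0}e_{i'j}$ and recompute. When no such $j$ exists, reshape each $Z_j$ as a $d\times d^{j-1}$ matrix and return its left singular vectors with singular value at least $\kappa$.

- **Centre calculation.** The input is a subspace with orthonormal basis $E\in\mathbb R^{d\times k}$. Let $\hat Q$ be the empirical law of $o_i=(E^\top x_i,y_i)$. Accept $w\in\mathcal N$ if there are numbers $m_{A,I}$ with
$$0\le m_{A,I}\le\operatorname{cap}_w(A,I),\qquad \sum_Im_{A,I}\bar H_I\preceq\hat Q(A)\,\mathrm{Id},\qquad\sum_{A,I}m_{A,I}\ge1-\eta'. \tag{5}$$
The smallest ball containing the accepted points and their reflections has a centre of the form $(c,0)$. Return $Ec$, or $0$ if no point is accepted.

- **Pilot refinement.** The first two components handle parameters of norm at most $R$. We reduce to this case by subtracting a pilot, adding artificial noise and rescaling. The noise scale is then halved repeatedly.

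**Algorithm 1: HDC**

1. Input the data and a bound $R_0\ge|w^*|$. Draw independent $\zeta_i\sim N(0,1)$ and set $\hat w=0$. Let $L\ge0$ be the least integer with $R2^L\ge R_0$.
2. For $\rho=2^L,2^{L-1},\dots,1$:
   1. Use the responses $(y_i-\langle\hat w,x_i\rangle+\sqrt{\rho^2-1}\,\zeta_i)/\rho$ at this scale. Set $V_1=\{0\}$.
   2. For $t=1,\dots,M$, do the following.
      - Let $c_t$ be the output of the centre calculation for $V_t$.
      - For every map $A\mapsto e_A$ from $\mathcal A$ to $\mathcal E\cup\{0\}$, run the direction search. Use $p_i=\langle e_A,\mathbf h\rangle$ if $o_i\in A$, and $p_i=0$ if $o_i$ is outside the box.
      - Let $V_{t+1}$ be spanned by $V_t$ and all returned vectors.
   3. Replace $\hat w$ by $\hat w+\frac\rho M\sum_tc_t$.
3. Output $\hat w$.

The weight update is the filter of [5]. Growing a subspace from moments conditioned on cells is a technique from multi-index learning [17].

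The dimensions of the $V_t$ are at most a constant $k_*$, and the numbers $|\mathcal A||\mathcal I|$ are at most a constant $n_*$. Neither constant depends on $n$ or $d$. Each weight update sets a new weight to zero, so a direction search makes at most $n$ updates. For $n\ge N_\ell$ the running time is therefore $Cn^{O(1)}\log(2+R_0)$, with an absolute exponent. We count real arithmetic operations, and treat singular value decompositions and convex programs of constant size as exact.

## IV. Theoretical Assessments of HDC Estimator

The upper bound uses two assumptions.

**Assumption 1** (Gaussian model). The clean observations $(x_i^\circ,y_i^\circ)$, $i\le n$, are independent with law $P_{w^*}$, where $w^*\in\mathbb R^d$ and $|w^*|\le R_0$.

**Assumption 2** (Strong contamination). After seeing the clean sample, an adversary replaces at most $\eta n$ observations by arbitrary pairs. The set of untouched indices is $G$.

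The bound $R_0$ affects only the running time. We also use three known results.

**Lemma 1** [18]. For independent centred $d_1\times d_2$ random matrices $X_i$ with sum $X$,
$$\mathbb E\|X\|\le C\sqrt{\sigma^2\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$
where $\sigma^2=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$.

**Lemma 2** [19], [20]. For $n$ i.i.d. points in $\mathbb R^d$, the expected supremum of the difference between empirical and true probability, over intersections of at most $m$ halfspaces, is at most $C_m\sqrt{d/n}$.

**Lemma 3** (Markov brothers, see [21]). If $\deg p\le m$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le m^2$ on $[-1,1]$, and $|p^{(j)}(0)|\le m^j$ for all $j$.

### A. Upper Bound

All the randomness enters through the next proposition. Its bounds are uniform, so they apply to pilots and subspaces that depend on the data.

**Proposition 1.** With probability at least $1-C\sqrt{N_\ell/n}$, where $C$ does not depend on $n$ or $d$, the following hold.

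- (R1) For all $1\le j\le2\ell$ and $Z\in\mathcal K_j$, we have $\frac1n\sum_i|\langle H_j(x_i^\circ),Z\rangle|\le\|Z\|_F+a^2/4$.
- (R2) The empirical law of $(x_i^\circ,\xi_i,\zeta_i)$ is within $\delta/n_*$ of $N(0,\mathrm{Id})$ on every intersection of at most $2k_*+4$ halfspaces.

*Proof.* We may assume $n\ge N_\ell$. Lemma 2 and Markov's inequality give (R2). For (R1), symmetrization and contraction give
$$\mathbb E\sup_{Z\in\mathcal K_j}\Big\{\frac1n\sum_i|\langle H_j(x_i^\circ),Z\rangle|-\|Z\|_F\Big\}\le\frac2n\,\mathbb E\Big\|\sum_i\varepsilon_iH_j(x_i^\circ)\Big\|,$$
where the $\varepsilon_i$ are independent signs. The supremum is nonnegative. By Markov's inequality, it suffices to bound the last expectation by $C\sqrt{nN_\ell}$.

Write $x=(x^1+\dots+x^j)/\sqrt j$ with independent standard Gaussian vectors $x^r$. With $t=\sum_rt_r/\sqrt j$,
$$\mathbb E\Big[\prod_re^{\langle t_r,x^r\rangle-|t_r|^2/2}\,\Big|\,x\Big]=e^{\langle t,x\rangle-|t|^2/2}.$$
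Comparing multilinear terms gives $\mathbb E[x^1\otimes\dots\otimes x^j\mid x]=j^{-j/2}\sqrt{j!}\,H_j(x)$. By Jensen's inequality, it remains to bound $\mathbb E\|\sum_iX_i\|$ for $X_i=x_i^1\otimes\dots\otimes x_i^j$. The signs are absorbed by symmetry.

In Lemma 1 we have $\sigma^2\le nd^\ell$. Since $\|X_i\|=\prod_r|x_i^r|$, we also have $(\mathbb E\max_i\|X_i\|^2)^{1/2}\le C(d+\log n)^\ell$. This gives the required bound for $\ell\ge2$.

For $\ell=1$, the case $j=1$ gives $\sqrt{nd}$. For $j=2$ the sum is $U^\top U'$, with independent Gaussian $n\times d$ matrices $U,U'$. Conditioning on $U$ gives $\mathbb E\|U^\top U'\|\le2\sqrt d\,\mathbb E\|U\|\le4\sqrt{nd}$. ∎

**Proposition 2.** Assume (R1). Let $u$ be a unit vector, put $z_i=\langle u,x_i\rangle$, and suppose
$$\frac1n\sum_{i\in G}p_i(z_i)^2\mathbf 1\{|z_i|\le\tau\}-\frac1n\sum_{i=1}^n\gamma(p_i^2)\ge\delta. \tag{6}$$
Then the direction search returns at most $2\ell/\kappa^2$ unit vectors, and one of them, $u'$, satisfies $|\langle u',u\rangle|\ge\kappa$.

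*Proof.* The count follows from $\|Z_j\|_F\le1$. By (R1) and (4), at most a fraction $a$ of the weight removed in any update belongs to $G$. The final weights therefore satisfy $\sum_{i\in G}(1-q_i)\le an$. Together with (6), this gives
$$\Gamma\sum_j\langle S_j,u^{\otimes j}\rangle=\frac1n\sum_iq_i\big(p_i(z_i)^2-\gamma(p_i^2)\big)\ge\delta-a\Gamma\ge\frac\delta2 .$$
Hence $\langle S_j,u^{\otimes j}\rangle\ge a$ for some $j$.

At termination (4) fails, so $\langle S_j,Z_j\rangle\le\|Z_j\|_F/a+a/4$. Optimality of $Z_j$ gives $\langle S_j-a^{-3}Z_j,\,u^{\otimes j}-Z_j\rangle\le0$. Therefore
$$a\le\frac{\langle Z_j,u^{\otimes j}\rangle}{a^3}+\frac a4+\frac{\|Z_j\|_F}a-\frac{\|Z_j\|_F^2}{a^3}\le\frac{\langle Z_j,u^{\otimes j}\rangle}{a^3}+\frac a2 ,$$
so $\langle Z_j,u^{\otimes j}\rangle\ge2\kappa$. Let $\sigma_r$ and $u_r$ be the singular values and left singular vectors of the reshaped $Z_j$. Then
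$$4\kappa^2\le\sum_r\sigma_r^2\langle u_r,u\rangle^2\le\kappa^2+\max_{r:\,\sigma_r\ge\kappa}\langle u_r,u\rangle^2 .\qquad∎$$

**Proposition 3.** Assume (R1) and (R2). Suppose that at some scale $\rho$ the vector $w=(w^*-\hat w)/\rho$ has norm at most $R$. Then $|M^{-1}\sum_tc_t-w|\le B_\ell(\eta')+\epsilon$.

*Proof.* At this scale the clean observations have population law $P_w$. Fix a round $t$ and write $w=Ev+bu$, where $b=\operatorname{dist}(w,V_t)$ and $u\perp V_t$ is a unit vector. We use $u$ only when $b>\delta$. With $z=\langle u,x\rangle$, the clean pair $(o,z)$ has population law $P_{\bar w}$, where $\bar w=(v,b)$.

Let $\hat G$ put mass $1/n$ on each untouched observation. Choose $w'\in\mathcal N$ within $\delta$ of $\bar w$, and abbreviate $\operatorname{cap}=\operatorname{cap}_{w'}$. We distinguish three cases.

*Case 1: $b\le\delta$.* Take $m_{A,I}=\min\{\hat G(o\in A)\gamma(I),\operatorname{cap}(A,I)\}$. The matrix constraint in (5) holds because $\sum_I\gamma(I)\bar H_I\preceq\mathrm{Id}$ and $\hat G(o\in A)\le\hat Q(A)$. Under $P_{(v,0)}$, the variable $z$ is independent of $o$. Hence (R2) gives
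$$\sum_{A,I}\big(\operatorname{cap}(A,I)-m_{A,I}\big)\le\mathrm{TV}(P_{w'},P_{(v,0)})+\mathrm{TV}(P_{(v,0)},P_{\bar w})+\delta+\eta\le\eta+3\delta .$$
By (3), $w'$ is accepted.

When $b>\delta$, define
$$F_A=\int_{A\times[-\tau,\tau]}\mathbf h\mathbf h^\top d\hat G,\qquad\Delta=\sum_A\big(\|F_A\|-\hat Q(A)\big)_+ .$$
The top left entry of $F_A$ shows that $\sum_I\hat G(A\times I)\le\|F_A\|$.

*Case 2: $b>\delta$ and $\Delta\le2\delta$.* Take
$$m_{A,I}=\frac1{1+\delta}\min\Big\{1,\frac{\hat Q(A)}{\|F_A\|}\Big\}\min\{\hat G(A\times I),\operatorname{cap}(A,I)\},$$
with $m_{A,I}=0$ if $F_A=0$. By (3), $\sum_I\hat G(A\times I)\bar H_I\preceq(1+\delta)\|F_A\|\,\mathrm{Id}$, so the matrix constraint holds.

By (3), (R2) and $\mathrm{TV}(P_{w'},P_{\bar w})\le\delta$, the last minimum sums to at least $1-\eta-3\delta$. The middle factor removes mass at most $\Delta$, and the first factor removes at most $\delta$. The total is at least $1-\eta-6\delta\ge1-\eta'$, so $w'$ is accepted.

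*Case 3: $b>\delta$ and $\Delta>2\delta$.* If $\|F_A\|>\hat Q(A)$, take $e_A\in\mathcal E$ closest to a top eigenvector of $F_A$. Then $e_A^\top F_Ae_A\ge(1-\delta/\Gamma)\|F_A\|$. For the other cubes take $e_A=0$. Since $\sum_A\|F_A\|\le\Gamma$, the left side of (6) is at least $\Delta-\delta\ge\delta$. By Proposition 2,
$$\operatorname{dist}(w,V_{t+1})\le\sqrt{1-\kappa^2}\,b .$$

The distance from $w$ to $V_t$ starts at most $R$ and never increases. Thus Case 3 occurs at most $J$ times.

It remains to bound the error in the other rounds. Let $Q$ spread mass $\hat Q(A)$ uniformly over each cube $A$, with the remaining mass placed anywhere. Given a solution of (5), the measure
$$\mu=\sum_{A,I}m_{A,I}\,\mathrm{Unif}(A)\otimes\gamma(\cdot\mid I)$$
satisfies Definition 2. So all accepted points and their reflections lie in $W_\ell(Q,\eta')$. In Cases 1 and 2 this gives
$$|c_t-w|=|(c,0)-\bar w|\le B_\ell(\eta')+\delta .$$
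In Case 3 we have $|c_t-w|\le2R$. The average therefore has error at most $B_\ell(\eta')+\delta+2RJ/M\le B_\ell(\eta')+\epsilon$. ∎

**Theorem 1.** Let $\ell\ge1$, $\epsilon\in(0,1]$ and $\eta<\eta'<1/2$, with $B_\ell(\eta')<\infty$. Under Assumptions 1 and 2, HDC satisfies
$$|\hat w-w^*|\le B_\ell(\eta')+\epsilon$$
with probability at least $1-C\sqrt{N_\ell/n}$. The constant $C$ does not depend on $n$, $d$ or $R_0$.

*Proof.* Work on the event of Proposition 1. At the first scale, $|\hat w-w^*|\le R\rho$. Whenever this holds, Proposition 3 shows that the updated pilot has error at most $(B_\ell(\eta')+\epsilon)\rho\le R\rho/2$. The claim follows by induction down to $\rho=1$. ∎

**Remark 1.** The progress $\kappa$ in Case 3 does not depend on the dimension of $V_t$. This is why $M$ can be fixed in advance. Averaging the centres then removes the need to recognise the good rounds.

### B. Lower Bound

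We use the hidden-direction construction of [15], conditioned on the visible data. Conditioning on the response appears in [6], [22], and [22] also matches moments by duality.

**Proposition 4.** Let $w\in W_\ell(Q,\eta')$ and $\eta>\eta'$. There are a constant $C_0$ and a measurable family of functions $r_o:\mathbb R\to[0,C_0]$ with
$$\gamma(r_o)=1,\qquad\gamma(r_oh_j)=0\quad(1\le j\le2\ell+1),\qquad\mathrm{TV}\big(Q(do)r_o(z)\gamma(dz),P_w\big)<\eta .$$

*Proof.* The measure $\mu$ of Definition 2 has a Lebesgue density, and its $o$-marginal is at most $Q$. So $\mu=Q(do)f_o(z)\gamma(dz)$ for some $f_o\ge0$. Set $f_o=0$ on the null set where (2) fails. Replace $f_o$ by $(1-\theta)\min\{f_o,1/\theta\}$, with $\theta>0$ small enough that the total mass still exceeds $1-\eta$.

On polynomials of degree at most $2\ell+1$, consider the functionals $\Lambda_o(p)=\gamma(p)-\gamma(f_op)$. They form a bounded set. By (2), every $\Lambda$ in its closure satisfies $\Lambda(p)\ge\theta\gamma(p)$ for nonnegative $p$, since such a $p$ has degree at most $2\ell$.

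Let $\mathcal C$ be the convex cone of functionals $p\mapsto\gamma(f p)$ with $f$ bounded and nonnegative. If $\Lambda$ were not interior to $\mathcal C$, separation would give a nonzero polynomial $p\ge0$ with $\Lambda(p)\le0$. This is impossible. So each $\Lambda$ is interior to a simplex with vertices in $\mathcal C$, and by compactness finitely many simplices suffice.

Barycentric coordinates now give uniformly bounded functions $\tilde f_o\ge0$, measurable in $o$, that represent $\Lambda_o$. Take $r_o=f_o+\tilde f_o$. Then $\gamma(r_op)=\gamma(p)$ for $\deg p\le2\ell+1$. Both measures in the statement dominate $Q(do)f_o(z)\gamma(dz)$, which gives the total variation bound. ∎

**Theorem 2.** Let $\ell\ge1$, $0<\eta'<\eta<1/2$, $\alpha\in(0,1)$ and $0\le B<B_\ell(\eta')$. There are $c_0,R_0>0$ such that the following holds for all large $d$ and all $n\le d^{(\ell+1)(1-\alpha)}$. Consider a randomized algorithm that makes at most $\exp(d^{\alpha/2})$ queries to $\mathrm{VSTAT}(n)$. Then there are $w^*$ with $|w^*|\le R_0$, a distribution $D$ with $\mathrm{TV}(D,P_{w^*})<\eta$, and a valid oracle for $D$, such that
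$$\mathbb P(|\hat w-w^*|>B)\ge c_0 .$$

*Proof.* Choose $k$, $Q$ and $B'>B$ with $\operatorname{rad}W_\ell(Q,\eta')>B'$. The closed balls of radius $B'$ around the plausible points have empty intersection, so finitely many of them do. Using reflection, we obtain plausible points $(v_i,b_i)$, $i\le m$, with $b_i\ge0$ and
$$\max_i\big(|v_i-c|^2+b_i^2\big)>B'^2\quad\text{for every }c\in\mathbb R^k. \tag{7}$$
Apply Proposition 4 to each point, obtaining $r_o^i\le C_0$.

Write $x=(s,x')\in\mathbb R^k\times\mathbb R^{d-k}$. Let $D_0$ be the law under which $o\sim Q$ and $x'\sim N(0,\mathrm{Id})$ are independent. A random choice gives a set $\mathcal U$ of $\lceil\exp(2d^{\alpha/2})\rceil$ unit vectors in $\mathbb R^{d-k}$ whose pairwise inner products are at most $\omega$ in absolute value, where $\omega^2=10d^{\alpha/2}/(d-k)$.

For $u\in\mathcal U$, let $D_{i,u}$ have density $L_{i,u}=r_o^i(\langle u,x'\rangle)$ with respect to $D_0$. Its distance from $P_{(v_i,b_iu)}$ is less than $\eta$. The Hermite expansion gives
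$$\mathbb E_0(L_{i,u}-1)(L_{i,u'}-1)=\mathbb E_Q\sum_{j\ge2\ell+2}\gamma(r_o^ih_j)^2\langle u,u'\rangle^j\le C_0|\langle u,u'\rangle|^{2\ell+2}. \tag{8}$$
For large $d$ we have $C_0\omega^{2\ell+2}\le1/(4n)$.

Fix $i$ and a query $\psi$, with mean $p_0$ under $D_0$ and mean $p_u$ under $D_{i,u}$. Suppose $p_0$ is not a valid answer for $D_{i,u}$. Then
$$0<\operatorname{Var}_0\psi\le p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .$$
Let $\mathcal U'$ be a nonempty set of such $u$ for which $p_u-p_0$ has a fixed sign. Average over $\mathcal U'$ and apply Cauchy–Schwarz and (8). This gives
$$\frac1{2n}\le\frac1{4n}+\frac{C_0}{|\mathcal U'|}.$$
So $p_0$ is invalid for at most $8C_0n$ vectors $u$.

Now fix the coins of the algorithm and answer every query by its mean under $D_0$. Let $(c,c')$ be the output, and choose $i$ by (7). The answers are valid for $D_{i,u}$ for all but $o(|\mathcal U|)$ vectors $u$.

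Fix $\theta>0$ with $(1-\theta)B'^2>B^2$. If $m'$ vectors of $\mathcal U$ satisfy $\langle u,c'\rangle>\sqrt\theta|c'|$, the norm of their average shows that $\theta\le1/m'+\omega$. Hence $m'\le2/\theta$ for large $d$. Every other $u$ satisfies $|b_iu-c'|^2\ge(1-\theta)b_i^2$, so the error exceeds $B$.

Let the oracle for $D_{i,u}$ return the $D_0$-mean whenever that is valid, and the true mean otherwise. Averaging over the coins and over a uniform pair $(i,u)$ proves the claim with $c_0=1/(2m)$. ∎

**Remark 2.** Let $n=d^\nu$ with $\nu>1$ not an integer, and take $\ell=\lfloor\nu\rfloor$. Theorems 1 and 2 match at every continuity point of $B_\ell$, viewed as a function into $[0,\infty]$. By monotonicity, this excludes only countably many $\eta$. A large i.i.d. sample from the distribution $D$ of Theorem 2 satisfies Assumption 2 with high probability, by coupling.

### C. Shape of the Curves

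Let $b_\ell(\eta)$ be the supremum of $|b|$ over all $(\ell,\eta)$-plausible points $(v,b)$, for all $k$ and $Q$.

**Proposition 5.** For $\eta<1/2$, we have $\tan(\pi\eta)\le B_\infty(\eta)\le B_\ell(\eta)$ and
$$b_\ell(\eta)\le B_\ell(\eta)\le b_\ell(\eta)+2\sqrt{1+b_\ell(\eta)^2}\,\tan(\pi\eta).$$

*Proof.* We have $\mathrm{TV}(P_v,P_{-v})=\frac2\pi\arctan|v|$. Taking $Q=(P_v+P_{-v})/2$ gives the first inequality. If $\mathrm{TV}(Q,P_v)\le\eta$, then $\mu=(Q\wedge P_v)\otimes\gamma$ shows that $(v,0)$ is plausible, which gives the second. Reflection symmetry gives $b_\ell\le B_\ell$.

Let $(v,b)$ and $(v',b')$ be plausible for the same $Q$. The $o$-marginals of their models are each within $\eta$ of $Q$, and hence within $2\eta$ of each other. Compare them on the event
$$\big(y-\langle (v+v')/2,s\rangle\big)\langle v'-v,s\rangle>0 .$$
This gives
$$\arctan\frac{|v-v'|}{2\sqrt{1+b^2}}+\arctan\frac{|v-v'|}{2\sqrt{1+b'^2}}\le2\pi\eta .$$
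Hence $|v-v'|\le2\sqrt{1+b_\ell^2}\tan(\pi\eta)$. Taking $(v',0)$ as the centre proves the upper bound. ∎

The next two proofs use the following decomposition. Under $P_{(v,b)}$ with $b\ge0$,
$$z=\varrho r+\sqrt{1-\varrho^2}\,g,\qquad r=\frac{y-\langle v,s\rangle}{\sqrt{1+b^2}}\sim N(0,1),\qquad\varrho=\frac b{\sqrt{1+b^2}}, \tag{9}$$
where $g$ is independent of $o$. The function $1/K_\ell$ is the classical Christoffel function, which bounds the atoms of a measure with prescribed moments [23].

**Theorem 3.** Define $t_\ell$ by $\int_{-t_\ell}^{t_\ell}K_\ell\,d\gamma=1$, and let $\eta_\ell=2\Phi(-t_\ell)$. For $\eta<1/2$, the value $B_\ell(\eta)$ is finite if $\eta<\eta_\ell$ and infinite if $\eta>\eta_\ell$. Moreover, $\eta_5>1/2$.

*Proof.* By Proposition 5 it suffices to study $b_\ell$. Choose $t$ with $\gamma([-t,t])=1-\eta$.

Suppose $\eta<\eta_\ell$, and let $(v,b)$ be plausible with $b\ge0$. Put
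$$p_o(z)=\frac{\langle\mathbf h(r),\mathbf h(z)\rangle^2}{K_\ell(r)} .$$
Then $\gamma(p_o)=1$ and $0\le p_o\le K_\ell$. By (2) and the monotonicity of $K_\ell$,
$$1\ge\int p_o(z)\,d\mu\ge\int_{-t}^tK_\ell\,d\gamma-\mathbb E|p_o(z)-K_\ell(r)| .$$
The integral on the right exceeds $1$. By (9) and dominated convergence, the last term depends only on $b$ and vanishes as $b\to\infty$. So $b$ is bounded.

Suppose $\eta>\eta_\ell$. Take $k=0$, and let $\mu$ be $P_b$ restricted to $|r|\le t$. Condition (1) holds for any $Q$ that, in the variable $r$, dominates
$$\big\|\mathbb E[\mathbf h(z)\mathbf h(z)^\top\mid r]\big\|\,\mathbf 1\{|r|\le t\}\,\gamma(dr).$$
As $b\to\infty$, the mass of this measure tends to $\int_{-t}^tK_\ell\,d\gamma<1$. Hence every large $b$ is plausible for some probability measure $Q$.

Finally, for $z^2\le1/2$,
$$K_5(z)=\tfrac{15}8+\tfrac{15}8z^2-\tfrac54z^4+\tfrac34z^6-\tfrac18z^8+\tfrac1{120}z^{10}\ge\tfrac{15}8+z^2 .$$
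At $t=\Phi^{-1}(3/4)=0.674\ldots$ we have $\int_{-t}^tz^2d\gamma=\frac12-2t\varphi(t)>0.07$. Thus $\int_{-t}^tK_5\,d\gamma>\frac{15}{16}+0.07>1$, which gives $\eta_5>1/2$. ∎

For small $\eta$, the relevant constant is
$$m_\ell=\max\{p'(0):\ \deg p\le2\ell,\ \ p\ge0\text{ on }\mathbb R,\ \ p\le1\text{ on }[-1,1]\}.$$
It satisfies $\ell-\pi/4\le m_\ell\le\ell$. For the upper bound, apply Lemma 3 to $2p-1$. For the lower bound, square the Chebyshev polynomial of degree $\ell$ and evaluate it at $\beta\pm(1-\beta)z$, where $\beta=\sin\frac\pi{4\ell}$. For one of the two signs, the derivative at $0$ is $\ell(1-\beta)/\sqrt{1-\beta^2}\ge\ell-\pi/4$.

Also $m_1=1/2$. Indeed, a nonnegative quadratic $c_0+c_1z+c_2z^2$ has $c_1\le c_0+c_2$, so $p(1)\le1$ forces $c_1\le1/2$. Equality holds for $(1+z)^2/4$.

**Theorem 4.** As $\eta\to0$, with $\ell$ fixed or more generally $\ell=o(\sqrt{\log(1/\eta)})$,
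$$B_\ell(\eta)=(1+o(1))\,\frac{\eta\sqrt{\pi\log(1/\eta)}}{m_\ell}. \tag{10}$$
Consequently, for all $\ell\ge1$ and all $\eta$ below an absolute constant,
$$B_\ell(\eta)\asymp\eta\Big(1+\frac{\sqrt{\log(1/\eta)}}\ell\Big), \tag{11}$$
with absolute implied constants.

*Proof.* Put $T=\sqrt{2\log(1/\eta)}$ and $b_*=\eta T\sqrt{\pi/2}/m_\ell$. Then $b_*\to0$ and $\eta=o(b_*)$. By Proposition 5, it suffices for (10) to prove $b_\ell(\eta)\sim b_*$. Fix a small $\theta>0$.

*Upper bound.* Let $p$ attain $m_\ell$, and put $f(z)=p(z/T_+)$ with $T_+=(1+\theta)T$. Lemma 3 and Taylor expansion give, for small $\eta$,
$$f(z)\le e^{|z|},\qquad|f(z)-f(0)-f'(0)z|\le C(\ell/T)^2z^2e^{|z|}. \tag{12}$$
Let $(v,b)$ be plausible with $b\ge0$, and take $p_o(z)=f(z\operatorname{sign}r)$. Then $\gamma(p_o)=\gamma(f)$. The measure $P_{(v,b)}-\mu$ has mass at most $\eta$, and $p_o\le1$ on $[-T_+,T_+]$. So (2) gives
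$$\mathbb Ep_o(z)-\gamma(f)\le\eta+\mathbb E\big[e^{|g|}\mathbf 1\{|g|>T_+\}\big]=(1+o(1))\eta .$$
Since $\operatorname{sign}r=\operatorname{sign}(bz+\xi)$, the left side equals $\mathbb E[f(g)(2\Phi(bg)-1)]$. The factor $2\Phi(bg)-1$ has mean zero and absolute value at most $2\varrho(1+|g|)$. Moreover, $\mathbb E[g(2\Phi(bg)-1)]=\varrho\sqrt{2/\pi}$. By (12), the left side is therefore
$$\varrho\Big(\sqrt{2/\pi}\,\frac{m_\ell}{T_+}+O(\ell^2/T^2)\Big).$$
As $\ell=o(T)$, we get $\varrho\le(1+\theta+o(1))b_*$. The same bound then holds for $b$.

*Lower bound.* Take $k=0$ and $b=(1-\theta)^2(1-3\theta)b_*$, and let $Q$ be the law of $y$ under $P_b$. Let $(p_y)$ be any measurable family of nonnegative polynomials of degree at most $2\ell$ with bounded coefficients. We first construct a measure $\mu\le P_b$, of mass at least $1-\eta$, with
$$\int p_y(z)\,d\mu\le\int\gamma(p_y)\,dQ . \tag{13}$$

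Delete all mass with $|r|>2T$, which costs $o(\eta)$. Now fix $y$ with $|r|\le2T$. Put $T_-=(1-\theta)T$ and $S=\max_{|z|\le T_-}p_y(z)$. By the definition of $m_\ell$ and Lemma 3,
$$|p_y'(0)|\le Sm_\ell/T_-,\qquad|p_y'(z)-p_y'(0)|\le CS(\ell/T)^2|z|e^{|z|}.$$
In (9) we have $|z-g|\le\varrho|r|+\varrho^2|g|$ and $\varrho|r|\le1$. The mean value theorem then gives, uniformly in $y$,
$$\mathbb E[p_y(z)\mid y]-\gamma(p_y)\le\frac{Sm_\ell\,\varrho}{T_-}\big(|r|+o(1)(1+|r|)\big)\le(1-\theta)S\,e(r), \tag{14}$$
where $e(r)=\eta\big(\theta+(1-2\theta)\sqrt{\pi/2}\,|r|\big)$.

Split $[-T_-,T_-]$ into $\lceil8\ell^2/\theta\rceil$ equal intervals. By Lemma 3, $p_y\ge(1-\theta)S$ on at least one of them. Choose the first such interval. Its conditional probability given $y$ is at least $\eta^{(1-\theta)^2+o(1)}$, which exceeds $e(r)$. Delete conditional mass $e(r)$ from it. This cancels the excess in (14), so (13) holds. The total deleted mass is at most $(1-\theta)\eta+o(\eta)\le\eta$.

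The admissible densities $d\mu/dP_b$ form a convex weak-$*$ compact subset of $L^\infty(P_b)$. The difference of the two sides of (13) is affine and continuous in this density, and linear in $(p_y)$. By the minimax theorem [24], a single $\mu$ satisfies (13) for all families. Taking $p_y=\mathbf 1_A(y)\langle e,\mathbf h\rangle^2$ for arbitrary $e\in\mathbb R^{\ell+1}$ gives (1). So $b$ is plausible. Letting $\theta\to0$ proves (10).

By (10), there is an absolute $c>0$ such that (11) holds for $\ell\le c\sqrt{\log(1/\eta)}$. For larger $\ell$, monotonicity gives $B_\ell(\eta)\le C\eta$, and Proposition 5 gives $B_\ell(\eta)\ge\eta$. ∎

**Remark 3.** Since $m_{\ell+1}>\ell\ge m_\ell$, every integer exponent brings a strict improvement once $\eta$ is small. At exponent one the optimal error is $(2+o(1))\eta\sqrt{\pi\log(1/\eta)}$. By (11), an exponent of order $\sqrt{\log(1/\eta)}$ suffices for error $O(\eta)$, and SQ algorithms need it.

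**Theorem 5.** For all $\eta<\eta'<1/2$ there is an $\ell$ with $B_\infty(\eta)\le B_\ell(\eta)\le B_\infty(\eta')$.

*Proof.* The first inequality is in Proposition 5. By Theorem 3, $\bar b=b_5(\eta)$ is finite. Put $\theta=(\eta'-\eta)/2$, and choose $t$ with $2\,\mathbb P(|g|>t)\le\theta$. Partition $[-t,t]$ into intervals $I$ so short that
$$\varphi(\xi')\ge(1-\theta)\varphi(\xi)\quad\text{whenever }|\xi|\le t\text{ and }|\xi-\xi'|\le\bar b\,|I|. \tag{15}$$

For each $I$ there is a polynomial $p_I$ with $p_I\ge1$ on $I$ and $\gamma(p_I^2)\le\gamma(I)/(1-\theta)$. To see this, take a smooth compactly supported function that satisfies both inequalities with a margin. Its Hermite partial sums converge together with their derivatives in $L^2(\gamma)$, and hence also locally uniformly. Let $\ell\ge5$ bound the degrees of all the $p_I$.

Let $w=(v,b)\in W_\ell(Q,\eta)$, so that $|b|\le\bar b$. Restrict its measure $\mu$ to $\{|z|\le t,\ |y-\langle w,x\rangle|\le t\}$, and write the result as $Q(do)\mu_o'(dz)$. Define
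$$\mu''=(1-\theta)\,Q(do)\sum_I\mu_o'(I)\,\gamma(dz\mid I).$$
Applying (2) to $p_I^2$ shows that $\mu''\le Q\otimes\gamma$. With respect to $do\,\gamma(dz)$, the density of $\mu''$ is $1-\theta$ times the average over $I$ of the restricted density. So (15) gives $\mu''\le P_w$.

The mass of $\mu''$ is at least $1-\eta-2\theta$. Hence $\mathrm{TV}(Q\otimes\gamma,P_w)\le\eta'$ for every $w\in W_\ell(Q,\eta)$, and this set has radius at most $B_\infty(\eta')$. ∎

**Remark 4.** At contamination $\eta$, no estimator can guarantee an error bound below $B_\infty(\eta'')$, for $\eta''<\eta$, with probability tending to one as $n,d\to\infty$. Indeed, take a distribution $Q$ from the definition of $B_\infty(\eta'')$ and pad it with Gaussian coordinates. With high probability, a sample from it is a valid corruption for each of finitely many parameters that no ball of the given radius contains. Thus, at each continuity point of $B_\infty$, Theorems 1 and 5 give a polynomial-time estimator within $\epsilon$ of the unrestricted minimax bias.

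## V. Numerical Results

The thresholds of Theorem 3 need no simulation. The identity $(h_jh_{j-1}\varphi)'=\sqrt j\,(h_{j-1}^2-h_j^2)\varphi$ gives
$$\int_{-t}^tK_\ell\,d\gamma=(\ell+1)(2\Phi(t)-1)-2\varphi(t)\sum_{j=1}^\ell\frac{\ell+1-j}{\sqrt j}\,h_j(t)h_{j-1}(t).$$
Setting this equal to one gives the rounded values in Table I.

**Table I. Breakdown points and sample sizes**

| $\ell$ | Samples used by HDC | $t_\ell$ | Breakdown point $\min\{\eta_\ell,1/2\}$ |
|---|---|---|---|
| 1 | $O(d)$ | 1.123 | 0.262 |
| 2 | $O(d^2\log d)$ | 0.917 | 0.359 |
| 3 | $O(d^3\log d)$ | 0.788 | 0.431 |
| 4 | $O(d^4\log d)$ | 0.705 | 0.481 |
| 5 | $O(d^5\log d)$ | 0.642 | 1/2 |

With a linear number of samples, HDC tolerates more corruption than the $0.239$ of $\ell_1$ regression [12], even though the covariates may also be corrupted. For $\eta$ between $\eta_4$ and $1/2$, bounded error requires $d^{5-o(1)}$ samples in the SQ model, and $O(d^5\log d)$ samples suffice.

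## VI. Discussion and Future Research

We have determined the optimal bias of efficient robust regression in the Gaussian model as a function of the sample exponent. The bias changes only at integer exponents, and it approaches the information-theoretic value as the exponent grows.

The results have several limits. Optimality is proved against SQ algorithms, which is evidence of hardness and not a lower bound for all polynomial-time algorithms. The covariance and the noise level are assumed known. The constants in HDC are very large, because each subspace is built by enumeration over the preceding one, so the estimator is not practical as stated. The curves are given by a variational formula, and we have not excluded countably many jumps in $\eta$. Proving continuity below the breakdown point, reducing the constants and treating unknown covariance remain open.
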